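# Recombined Ensembles for Bayes-Adaptive Offline Reinforcement Learning: The Optimal Ensemble Size under Gaussian Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-adaptive methods for offline model-based reinforcement learning replace the posterior over world models by an ensemble of $K$ samples and adapt by reweighting its members. However, a policy optimized for the ensemble need not be good for the posterior. We determine how many members are needed when they are independent draws from a Gaussian posterior with unknown mean and covariance, there are $A$ actions and $H$ steps, and returns lie in $[0,1]$. The likelihood may depend on the parameters in any measurable way. We place the belief on a sphere of affine combinations of the members and penalize rewards by information gain. In expectation, the resulting policy is within
$$O\Big(\sqrt{(1+I)(1+I+H\log A)/K}\Big)$$
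of every policy whose episodes carry $I$ nats of information about the model. The bound involves neither the number of parameters nor the state space. For $I,H\ge3$, a lower bound for all algorithms matches it up to a universal constant. Thus $\Theta(I(I+H\log A)/\varepsilon^2)$ members are necessary and sufficient for small error $\varepsilon$, whereas reweighting can require $e^{\Omega(I)}$. These results concern the number of models; we do not bound planning time.

## 1 Introduction

An offline dataset rarely identifies the environment that produced it. Offline model-based reinforcement learning (MBRL) therefore faces a posterior over world models, and the best policy for a posterior keeps learning during deployment (Duff, 2002; Ghosh et al., 2022). Chen et al. (2024) turn this principle into an algorithm. They regard an ensemble as $K$ independent posterior samples, maintain a belief over its members, penalize their disagreement, and solve the resulting Bayes-adaptive Markov decision process (BAMDP) by tree search. Their consistency theorem concerns the BAMDP defined by the ensemble. The further claim, that the policy is nearly Bayes-optimal for the real environment, is argued only informally.

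Such a guarantee faces three obstacles: (1) a belief over $K$ items can absorb at most $\log K$ nats; (2) the posterior cannot be estimated when the number of parameters far exceeds $K$; and (3) the planner sees the ensemble and can steer toward its errors. We overcome all three for Gaussian posteriors. **The $K$ members determine a whole sphere of models, each marginally an exact posterior sample, and planning over this sphere makes the required ensemble size polynomial in the information gained.**

For Gaussian posteriors, finite action sets and bounded returns, our contributions are: (1) a bound on how much any planner can exploit the recombined ensemble, in terms of a quantity determined by the ensemble (Theorem 4.1); (2) a pessimistic BAMDP whose solution competes with every policy, at a cost set by that policy's information gain (Theorem 4.2); (3) a matching lower bound for all algorithms (Theorem 5.1); and (4) an exponential lower bound for reweighting (Proposition 5.2).

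## 2 Background

An episode has $H$ steps. At step $t$, the agent chooses $a_t$ from $A\ge2$ actions and observes $o_t$, the reward and next state, in a standard Borel space. The history is $h_t=(a_1,o_1,\dots,a_t,o_t)$, and the return is a measurable function $R(h_H)\in[0,1]$. A world model with parameter $\theta\in\mathbb R^d$ draws $o_t$ from a known kernel $\mathcal P_\theta(\cdot\mid h_{t-1},a_t)$. We assume only that these kernels have jointly measurable densities with respect to a reference kernel that does not depend on $\theta$. Policies may be randomized and history-dependent.

For a belief $\nu$ over $\theta$ and a policy $\pi$, draw $\theta\sim\nu$ and run $\pi$ in that model. Write
$$J_\nu(\pi)=\mathbb E\,R(h_H),\qquad I_\nu(\pi)=I(\theta;h_H)$$
for the Bayes value and the mutual information in nats.

Let $\mu$ be the posterior given the offline data. **We assume that $\mu$ is Gaussian, with arbitrary mean and covariance, and that the algorithm sees it only through independent samples $\theta_1,\dots,\theta_K$, with $K\ge2$.** The goal is to maximize $J_\mu$. Throughout,
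$$B=H\log A,\qquad \psi(x)=\sqrt{\frac{(1+x)(1+x+B)}{K}}.$$

The setting covers a Laplace approximation over the weights of any network. It does not cover the trained weights of an ordinary deep ensemble, which need not be Gaussian. Continuous actions are covered when the agent chooses among $A$ candidates drawn at each step from a proposal that is independent of the ensemble. The candidate list is then part of the state.

## 3 Related Works

**Planning with sampled models:** Wang et al. (2012) and Chen et al. (2024) plan over finitely many sampled models. Lim et al. (2023) prove guarantees for weighted particle beliefs in terms of the supremum of the importance weights, which here is at least $e^{I}$. This exponential cost is familiar from importance sampling (Chatterjee & Diaconis, 2018). For general task distributions, the meta-RL bounds of Tamar et al. (2022) are exponential in the horizon, and those of Rimon et al. (2022) are exponential in a dimension. Simchowitz et al. (2021) treat Gaussian priors by estimating them in total variation, at a cost that grows with the dimension.

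**Linear combinations and pessimism:** Inference in the span of an ensemble underlies the ensemble Kalman filter (Evensen, 1994) and subspace inference for neural networks (Izmailov et al., 2019). Uncertainty penalties and guarantees against a single comparator are standard in offline RL (Yu et al., 2020; Jin et al., 2021). Shyam et al. (2019) use our penalty term, with the opposite sign, for exploration. Our contribution is the sharp guarantee for the combination of these ideas.

**Communication complexity:** Our analysis treats the environment and the planner as two communicating parties, one holding a vector and the other a subspace. We take the removal of one hyperplane at a time, and its harmonic analysis, from the $\Omega(n^{1/3})$ bound of Klartag & Regev (2011) for the vector-in-subspace problem. Wang (2026) improved that bound to $\Omega(\sqrt n)$, matching the protocol of Raz (1999). Like Wang, and Girish et al. (2023) before, we exploit cancellation across transcripts; like Wang, we use a vanishing Gaussian moment and partition norms. Wang's theorem counts the total number of bits exchanged. We need a bound that charges the two parties differently, and that charges the environment only for mutual information measured inside the ensemble. We prove this directly.

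## 4 Methodology

Section 4.1 defines the recombined ensemble and bounds its error. Section 4.2 turns that bound into a reward penalty, and Section 4.3 gives the overall guarantee.

### 4.1 The Role of Recombination

Consider the $(K-2)$-dimensional sphere
$$\mathbb S=\Big\{w\in\mathbb R^K:\ \sum_i w_i=1,\ \sum_i w_i^2=1\Big\}.$$
For fixed $w\in\mathbb S$, the parameter $\theta_w=\sum_iw_i\theta_i$ has law exactly $\mu$: the first constraint preserves the mean, and the second preserves the covariance. The original members correspond to the coordinate vectors, which lie on $\mathbb S$.

From now on, $\nu$ denotes the **recombined ensemble**, the law of $\theta_w$ for uniform $w\in\mathbb S$, given the members. If the covariance has rank at least $K$, then $\nu$ and $\mu$ are mutually singular. Even so, a planner that knows $\nu$ must gather much information before it can exploit the difference.

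**Theorem 4.1.** *There is a universal constant $C_0$ such that, in the setting of Section 2, every policy $\pi$ chosen as a measurable function of the ensemble satisfies*
$$\mathbb E\,\big|J_\nu(\pi)-J_\mu(\pi)\big|\le C_0\,\mathbb E\,\psi\big(I_\nu(\pi)\big).$$

The expectations are over the ensemble. The proof is in Appendix A.

### 4.2 The Pessimistic BAMDP

The right side of Theorem 4.1 does not involve the unknown $\mu$, so the planner can control it. Let $\nu_t$ be the Bayes update of $\nu$ after $h_t$, and let $\mathcal P_{\nu_t}=\int\mathcal P_\theta\,d\nu_t$. The chain rule gives
$$I_\nu(\pi)=\mathbb E\sum_{t=1}^H \mathrm{dis}_t,\qquad
\mathrm{dis}_t=\int \mathrm{KL}\big(\mathcal P_\theta(\cdot\mid h_{t-1},a_t)\,\big\|\,\mathcal P_{\nu_{t-1}}(\cdot\mid h_{t-1},a_t)\big)\,d\nu_{t-1}(\theta).$$
Here $\mathrm{dis}_t$ is the Jensen–Shannon disagreement among the predictions under the current belief. **Maximizing $J_\nu-\lambda I_\nu$ is therefore an ordinary BAMDP with the reward penalty $\lambda\,\mathrm{dis}_t$.**

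### 4.3 Overall Framework

**Algorithm 1.**

1. Form the recombined ensemble $\nu$.
2. For $\lambda\ge2C_0/\sqrt K$, solve the BAMDP with initial belief $\nu$ and penalty $\lambda\,\mathrm{dis}_t$.
3. Return the policy $\hat\pi$ from the pair $(\pi,\lambda)$ with the largest score
$$S(\pi,\lambda)=J_\nu(\pi)-\lambda\big(1+I_\nu(\pi)\big)-\frac{C_0^2B}{2\lambda K}.$$

Any measurable choice whose score is within $\varepsilon_{\rm plan}$ of the supremum is allowed. On histories that are impossible under $\nu$, the policy may act arbitrarily.

**Theorem 4.2.** *In the setting of Section 2, for every fixed policy $\pi$,*
$$J_\mu(\pi)-\mathbb E\,J_\mu(\hat\pi)\ \le\ 3C_0\sqrt{\frac{(1+I_\mu(\pi))\,(1+I_\mu(\pi)+H\log A)}{K}}+\varepsilon_{\rm plan}.$$

The proof is in Appendix B. The algorithm needs no knowledge of $I_\mu(\pi)$, and other policies may gather arbitrarily much information. This matters offline, where a policy that leaves the data can learn far more than one that stays near it.

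## 5 Evaluation

We evaluate the guarantee through lower bounds. The first two are proved in Appendix C.

### 5.1 Comparison with All Algorithms

**Theorem 5.1.** *There is a universal $c_*>0$ with the following property. For all $I\ge3$, $H\ge3$ and $A\ge2$, there is a family of finite MDPs in which $I_\mu(\pi)\le I$ for all $\mu$ and $\pi$. For every $K$ and every algorithm mapping $K$ samples to a policy $\hat\pi$, some Gaussian $\mu$ on this family gives*
$$\sup_\pi J_\mu(\pi)-\mathbb E\,J_\mu(\hat\pi)\ge c_*\min\{1,\psi(I)\}.$$

Together with Theorem 4.2, this determines the minimax ensemble size. For $I,H\ge3$ and $\varepsilon$ below a universal constant, competing within $\varepsilon$ with all policies of information at most $I$ takes
$$K=\Theta\big(I(I+H\log A)/\varepsilon^2\big).$$

### 5.2 Comparison with Reweighting

**Proposition 5.2.** *For every $k\ge1$ there is a problem with $H=A=2$, a standard Gaussian posterior, and $I_\mu(\pi)\le k\log2$ for all $\pi$, in which the Bayes-optimal policy for the uniform belief on the $K$ members has expected suboptimality at least*
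$$\frac1{32}-\sqrt{\frac{\log K}{8k}}.$$
*The same holds with the standard-deviation penalty of Chen et al. (2024), for any coefficient $\lambda\ge0$.*

### 5.3 Ablation

**The penalty is needed in Theorem 4.2.** Let $\theta$ be standard Gaussian in $\mathbb R^{K+1}$. One option returns $3/4$ and reveals nothing. The other reveals the first $K$ coordinates with Gaussian noise, then pays $1$ for guessing the sign of the last coordinate. Its value under $\mu$ is $1/2$. Under $\nu$, the first $K$ coordinates almost surely determine $w$, so its value tends to $1$ as the noise vanishes. For every $K$, some noise level therefore makes the unpenalized planner lose at least $1/8$ to a policy with zero information.

**The assumption on $\mu$ cannot simply be dropped.** Let $\theta=(x,\phi(x))$, with $x$ uniform on $n$ points and $\phi$ an unknown Boolean function. The agent sees $x$ and guesses $\phi(x)$. Then $I\le\log n$, but averaging over uniform $\phi$ shows that every algorithm loses at least $(1-K/n)/2$ for some $\phi$.

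## 6 Conclusion

For Gaussian posteriors, we determined up to constants how many sampled world models Bayes-adaptive planning needs. The optimal rate is attained by a belief over recombinations of the members, together with a penalty on information gain. Solving this BAMDP efficiently, and allowing continuous action proposals learned from the ensemble, remain open.

## Appendix A. Proof of Theorem 4.1

We move from $\nu$ to $\mu$ by adding members that the planner does not see. Section A.1 collects tools, and Section A.2 analyzes one such step. Section A.3 splits the likelihood by information level, and Section A.4 sums the steps. Sections A.5 and A.6 express the result through $I_\nu$.

### A.1 Preamble and Definitions

We write $\lesssim$ for inequality up to a universal constant, and $C$ for a universal constant that may change between occurrences.

It suffices to bound $\mathbb E[J_\nu(\pi)-J_\mu(\pi)]$. To recover the absolute value, append a final action that may replace $R$ by $1-R$, and choose it according to the sign of the difference. This leaves $I_\nu$ unchanged and at most doubles $B$.

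Affine maps commute with recombination, so we may assume $\mu=\mathcal N(0,\mathrm{Id}_d)$. Put $\rho=K^{-1/2}$ and $\bar\rho=\sqrt{1-\rho^2}$. After an orthogonal change of basis in $\mathbb R^K$, the ensemble consists of independent standard Gaussians $g\in\mathbb R^d$ and $G\in\mathbb R^{d\times(K-1)}$. A draw from $\nu$ is then
$$\theta=\rho g+\bar\rho\,Gu,\qquad u\text{ uniform on }S^{K-2}.\tag{1}$$

For $l\ge0$, define
$$\alpha_l=2^l,\qquad \delta_l=\sqrt{\alpha_l(\alpha_l+B)/K},\qquad\text{so that}\quad \sqrt2\,\delta_l\le\delta_{l+1}\le2\delta_l.$$
Let $\eta>0$ be a sufficiently small universal constant. If $\delta_0=\psi(0)>\eta$, the theorem is trivial. Otherwise, let $l_*$ be the largest index with $\delta_{l_*}\le\eta$. Then $K\ge\eta^{-2}$, and for $l\le l_*$ we have $\alpha_l\le\eta\sqrt K$ and $\alpha_l+B\le\eta^2K$. Until Section A.6, implicit constants do not depend on $\eta$.

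We use four tools.

**(T1) Hypercontractivity** (Nelson, 1973). A polynomial $P$ of degree at most $k$ in standard Gaussian variables satisfies $\|P\|_p\le p^{k/2}\|P\|_2$ for $p\ge1$. The same holds for a spherical harmonic of degree $k$, by extending it homogeneously and factoring out the radius.

**(T2) Change of measure.** If $F$ is a probability density with $\mathbb EF^2\le e^a$, Hölder's inequality gives $\mathbb E[F|X|]\le e^{a/p}\|X\|_p$ for $p\ge2$. Taking $p=2+a/k$ in (T1), its Hermite or spherical component of degree $k$ satisfies
$$\|F_k\|_2\le e^k(2+a/k)^{k/2}.\tag{2}$$

**(T3) Gaussian Hölder inequality** (Chen, Dafnis & Paouris, 2015, Theorem 1). Let $z_1,\dots,z_p\in\mathbb R^c$ be unit vectors, and let $\Lambda\in[1,p]$ be the largest eigenvalue of their Gram matrix. For a standard Gaussian matrix $Y$ with $c$ columns and $f\ge0$,
$$\mathbb E\prod_{i=1}^p f(Yz_i)\le\|f\|_\Lambda^p.$$
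For independent uniform $z_i$, we also have
$$\|\Lambda\|_r\lesssim1+(p+r)/c\qquad(r\ge1).\tag{3}$$
Indeed, the matrix $(z_1,\dots,z_p)$ is the conditional mean of a $c\times p$ Gaussian matrix given its column directions, divided by a number of order $\sqrt c$. The operator norm of that Gaussian matrix has $L^{2r}$ norm $O(\sqrt c+\sqrt p+\sqrt r)$, so Jensen's inequality gives (3).

**(T4) Chaos moments** (Latała, 2006; in this form, Adamczak & Wolff, 2015, Theorem 1.3). For a 4-tensor $T$, let $P_T$ be the projection of $\langle T,x^{\otimes4}\rangle$ onto the Hermite polynomials of degree 4. For $p\ge2$,
$$\|P_T\|_p\lesssim\sum_{\mathcal J}p^{|\mathcal J|/2}\|T\|_{\mathcal J}.$$
The sum is over partitions $\mathcal J$ of $\{1,2,3,4\}$. The norm $\|T\|_{\mathcal J}$ is the largest inner product of $T$ with a tensor product of unit tensors, one for each block. Refining the partition cannot increase it.

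### A.2 One Step

Fix $2\le c\le n$. Let $x\in\mathbb R^n$ and $Y=(y_1,\dots,y_c)\in\mathbb R^{n\times c}$ be independent standard Gaussians, and let $N$ be the column span of $Y$. Let $F$ and $\Gamma$ be probability densities for $x/|x|$ and $N$, relative to their uniform laws, with
$$\mathbb EF^2\le e^a,\qquad\Gamma\le e^b,\qquad a,b\ge2.$$
Write $\mathbb E_F$ and $\mathbb E_\Gamma$ for the tilted expectations, and set
$$Q(x)=xx^\top-\mathrm{Id},\qquad m=\mathbb E_FQ(x),\qquad m'=\mathbb E_\Gamma Q(y_1),\qquad\kappa=1+b/c.$$
Matrices carry the trace inner product and its norm $|\cdot|$.

**Lemma A.1.** *For every polynomial $P$ of degree at most $k$,*
$$|\mathbb E_\Gamma P(y_1)|\le\big(C(1+(b+k)/c)\big)^{k/2}\|P\|_2.$$

*Proof.* Multiplying $Y$ on the right by an orthogonal matrix preserves its law and its span. Hence $\mathbb E_\Gamma P(y_1)=\mathbb E_\Gamma\bar P(Y)$, where $\bar P(Y)$ is the average of $P(Yz)$ over unit vectors $z$. Take $p=\lceil b/k\rceil+1$. By (T3) and (T1),
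$$\|\bar P\|_p^p\le\mathbb E\|P\|_\Lambda^p\le\mathbb E\Lambda^{kp/2}\,\|P\|_2^p.$$
Apply (3) with $r=kp/2$, and then (T2). ∎

We identify self-adjoint operators on the space of symmetric matrices with their quadratic forms. Define two random operators of mean zero:
$$\mathsf H(S)=\langle Q(x),S\rangle^2-4|Sx|^2+2|S|^2,\qquad
\mathsf U(S)=\frac1c\sum_{i\ne j}\langle Q(y_i),S\rangle\langle Q(y_j),S\rangle.$$
The next lemma is the central estimate. Its first term on the right will cancel when we average over histories.

**Lemma A.2.**
$$c\,\langle m,m'\rangle^2\le\langle\mathbb E_F\mathsf H,\mathbb E_\Gamma\mathsf U\rangle_{\rm HS}+C\kappa^2a(a+b).$$

*Proof.* Write $\mathsf V=\mathbb E_\Gamma\mathsf U$.

*Step 1: operator inequalities.* By (T1) and (T2) with $p=a$, we have $|m|\lesssim a$. Jensen's inequality gives $\mathbb E_F\mathsf H(S)\ge\langle m,S\rangle^2-(2+4|m|)|S|^2$, so
$$m\otimes m\preceq\mathbb E_F\mathsf H+Ca\,\mathrm{Id}.\tag{4}$$
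Lemma A.1 gives $\mathbb E_\Gamma\langle Q(y_1),S\rangle^2\le\lambda_0|S|^2$, where $\lambda_0=C\kappa^2$. Expand the square of $c^{-1/2}\sum_i\langle Q(y_i),S\rangle$, and use exchangeability and Jensen's inequality. This yields
$$c\,m'\otimes m'\preceq\mathsf V+\lambda_0\,\mathrm{Id}.\tag{5}$$

*Step 2: moment bounds.* For every self-adjoint $\mathsf D$, we claim
$$|\langle\mathbb E_F\mathsf H,\mathsf D\rangle|\lesssim a^{3/2}\|\mathsf D\|_{\rm HS}+a^2\|\mathsf D\|_{\rm op},\tag{6}$$
$$|\langle\mathsf V,\mathsf D\rangle|\lesssim\kappa\big(\sqrt b\,\|\mathsf D\|_{\rm HS}+b\,\|\mathsf D\|_{\rm op}\big).\tag{7}$$
View $\mathsf D$ as a 4-tensor, extended by zero on antisymmetric matrices. Then $\langle\mathsf H,\mathsf D\rangle=P_{\mathsf D}(x)$. Every partition norm is at most $\|\mathsf D\|_{\rm HS}$, and the four-block norm is at most $\|\mathsf D\|_{\rm op}$. So (T4) and (T2), with $p=a$, give (6).

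Likewise, $\langle\mathsf U,\mathsf D\rangle=P_T(Y)$. Here $T$ is the slotwise tensor product of $\mathsf D$ and the tensor $c^{-1}\mathbf 1\{i_1=i_2\ne i_3=i_4\}$ on column indices. Up to symmetry, its partition norms satisfy:

| Partition | Upper bound |
|---|---|
| $\{1234\}$ | $\Vert\mathsf D\Vert_{\rm HS}$ |
| $\{12\}\{34\}$ | $\Vert\mathsf D\Vert_{\rm op}$ |
| $\{1\}\{234\}$ | $\Vert\mathsf D\Vert_{\rm HS}/\sqrt c$ |
| $\{13\}\{24\}$ and its refinement $\{13\}\{2\}\{4\}$ | $\Vert\mathsf D\Vert_{\rm HS}/c$ |
| $\{1\}\{2\}\{34\}$ | $\Vert\mathsf D\Vert_{\rm op}/\sqrt c$ |
| $\{1\}\{2\}\{3\}\{4\}$ | $\Vert\mathsf D\Vert_{\rm op}/c$ |

The first four rows follow because Hilbert–Schmidt and operator norms multiply under tensor products. For the fifth, testing against unit arrays $(u_i)$, $(v_i)$ and $(S_{jj'})$ gives at most
$$c^{-1}\|\mathsf D\|_{\rm op}\sum_i|u_i||v_i|\sum_j|S_{jj}|\le c^{-1/2}\|\mathsf D\|_{\rm op}.$$
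For the sixth, $S$ is also a product, so $\sum_j|S_{jj}|\le1$. Now (T4) and (T2), with $p=b$, give (7).

*Step 3: splitting the spectrum.* Write $\mathsf V=\mathsf V_++\mathsf V_0$, where $\mathsf V_+$ contains the eigenvalues exceeding $\lambda_0$. By (5), $\|\mathsf V_0\|_{\rm op}\le\lambda_0$.

The rank of $\mathsf V_+$ is at most $\operatorname{tr}\mathsf V_+/\lambda_0$. Applying (7) to the projection onto its range gives $\operatorname{tr}\mathsf V_+\lesssim\sqrt{b\operatorname{tr}\mathsf V_+}+\kappa b$. Applying (7) to $\mathsf V_0$ gives $\|\mathsf V_0\|_{\rm HS}^2\lesssim\kappa\sqrt b\,\|\mathsf V_0\|_{\rm HS}+\kappa^3b$. Therefore
$$\operatorname{tr}\mathsf V_+\lesssim\kappa b,\qquad\|\mathsf V_0\|_{\rm HS}\lesssim\kappa^{3/2}\sqrt b.$$
Using (5) and then (4),
$$\begin{aligned}
c\langle m,m'\rangle^2&\le\mathsf V_+(m)+2\lambda_0|m|^2\\
&\le\langle\mathbb E_F\mathsf H,\mathsf V\rangle-\langle\mathbb E_F\mathsf H,\mathsf V_0\rangle+Ca\operatorname{tr}\mathsf V_++C\kappa^2a^2.
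\end{aligned}$$
By (6), the last three terms total $O(\kappa^2(a^{3/2}\sqrt b+ab+a^2))=O(\kappa^2a(a+b))$. ∎

For $1\le j\le c$, let $N'$ be a uniform $j$-dimensional subspace of $N$. Write $\operatorname{avg}_V$ for the average over the unit sphere of a subspace $V$, and set
$$Z=\mathbb E_\Gamma\big[\operatorname{avg}_{N'^\perp}F\big].$$

**Lemma A.3.** *There is a universal $\eta_1>0$ such that, if $b\le3c$ and $b,j\le\eta_1n$, then $(1-Z)_+\lesssim ja/n$. If also $j=1$, then*
$$(1-Z)_+\lesssim|\langle m,m'\rangle|/n+a^2/n^2.$$

*Proof.* Since $Z\ge0$, we may assume $ja\le\eta_1n$. For a homogeneous polynomial $P$ of even degree $k$, Gaussian integration over $V$ gives
$$\operatorname{avg}_VP=\frac{\Delta_V^{k/2}P}{2^{k/2}(k/2)!\,\prod_{i=0}^{k/2-1}(\dim V+2i)}.$$
If $P$ is harmonic, then $\Delta_{V^\perp}^{k/2}P=(-1)^{k/2}\Delta_V^{k/2}P$. Odd degrees average to zero. The vector $v=y_1/|y_1|$ is uniform on the unit sphere of $N$, and averaging is an $L^2$ contraction. Hence
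$$Z=1+\sum_{k\ge2\text{ even}}\tau_k\,\mathbb E_\Gamma F_k(v),\qquad
\tau_k=(-1)^{k/2}\prod_{i=0}^{k/2-1}\frac{j+2i}{n-j+2i}.\tag{8}$$
As $j\le n/2$, the numbers $|\tau_k|$ are nonincreasing and at most $(2(j+k)/n)^{k/2}$.

We claim that $|\mathbb E_\Gamma F_k(v)|\le C^k\|F_k\|_2$. For $k>b$, this holds because the tilted density of $v$ has $L^2$ norm at most $e^{b/2}$. For $k\le b$, apply Lemma A.1 to the homogeneous extension of $F_k$. The radius $|y_1|$ is independent of $(v,N)$, and $\mathbb E|y_1|^{2k}\le2^{k/2}(\mathbb E|y_1|^k)^2$ for even $k\le n$. This proves the claim.

By (2), the $k$th term of (8) is therefore at most $(C_1(ja+k)/n)^{k/2}$ in absolute value, for a universal $C_1\ge2$. Set $\eta_1=1/(32C_1)$, and let $k_0$ be the largest even integer at most $2\eta_1n$.

For $k\le k_0$, the base of this power is at most $1/8$. So the terms with $2\le k\le k_0$ total $O(ja/n)$, and those with $4\le k\le k_0$ total $O((ja/n)^2)$. By Cauchy–Schwarz, the terms with $k>k_0$ total at most
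$$|\tau_{k_0}|\,e^{(a+b)/2}\le8^{-k_0/2}e^{\eta_1n}\lesssim n^{-2}.$$
Finally, $F_2(v)=\frac{n+2}{2}v^\top mv$. For $j=1$, the term $k=2$ thus equals $-\frac{n+2}{2n(n-1)}\langle m,m'\rangle$. ∎

### A.3 Splitting the Likelihood

Let $dh$ be the measure on histories that counts actions and draws observations from the Bayesian predictive kernel of $\mu$. Histories of length $t$ have total mass $A^t$. Let $\pi(h)\le1$ be the product of the policy's action probabilities, so that $\pi(h)\,dh$ is a probability measure.

Let $L_t(\theta,h)$ be the likelihood of $h_t$ under $\theta$, divided by its $\mu$-average. Then $\int L_t\,d\mu=1$. For $\mu$-almost every $\theta$ and every policy, the episode has law $L_H\,\pi(h)\,dh$, and $L_t$ is a martingale under $\pi(h)\,dh$ with $L_0=1$. Every model below has marginal law $\mu$, so the exceptional parameters can be ignored.

Let $T_l$ be the first $t$ with $L_t>e^{\alpha_l}$, or $\infty$ if there is none, and put $T_{-1}=0$. Define the **pieces**
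$$f_l=L_H\mathbf 1\{T_{l-1}\le H<T_l\},\qquad
r_l=\sum_{t=1}^H\mathbb E\big[L_t\mathbf 1\{T_l=t\}\mid h_{t-1},a_t\big].$$
The conditional expectations use the predictive kernel, so the pieces are functions of $(\theta,h)$ that do not depend on the policy. Put $\mathcal F_l=\{f_0,\dots,f_l,r_l\}$.

**Lemma A.4.** *For almost every $\theta$ and every policy, $\int r_l\,\pi\,dh=\Pr_\theta(T_l\le H)$, and*
$$\sum_{f\in\mathcal F_l}\int f\,\pi\,dh=1,\qquad\int f^2\,\pi\,dh\le2e^{\alpha_l}\quad\text{for }f\in\{f_l,r_l\}.\tag{9}$$

*Proof.* The two identities follow by change of measure. The bound for $f_l$ follows from $f_l\le e^{\alpha_l}$. Write $r_l=\sum_ts_t$, with the summands above. Optional stopping gives
$$\mathbb E\Big[\sum_{t'\ge t}s_{t'}\,\Big|\,h_{t-1},a_t\Big]\le L_{t-1}\mathbf 1\{T_l\ge t\}\le e^{\alpha_l}.$$
Now integrate $r_l^2\le2\sum_ts_t\sum_{t'\ge t}s_{t'}$. ∎

Suppose that $\theta$ and the policy are random, and independent given some public variables. Call a pair $(f,h)$ of a piece and a complete history a **cell**. With expectations conditional on the public variables, define
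$$\bar f=\mathbb Ef(\theta,h),\quad\bar\pi=\mathbb E\pi(h),\quad F=f/\bar f,\quad a=2+\log\mathbb EF^2,\quad b=2+\log(1/\bar\pi).$$
The cell has weight $\bar f\bar\pi\,dh$, and cells of weight zero are omitted. Let $\int_f$ denote integration against this weight, followed by expectation over the public variables. Put
$$q_l=\Pr(T_l\le H),\qquad q_{-1}=1,\qquad\omega_l=q_{l-1}+e^{-\alpha_l/2}.$$
Applying (9) to the uniform policy gives $\sum_{f\in\mathcal F_l}\int\bar f\,dh=e^B$. Hence
$$\sum_{f\in\mathcal F_l}\int_f\mathbf 1\{b>2+B+y\}\le e^{-y}.\tag{10}$$

**Lemma A.5.** *For $f\in\{f_l,r_l\}$, there is a function $u\ge1$ of the cell and the public variables with*
$$a\lesssim\alpha_lu,\qquad b\lesssim(\alpha_l+B)u,\qquad\int_fu^4\lesssim\omega_l.$$

*Proof.* Take $u=1+(a-2-2\alpha_l)_++(b-2-B-\alpha_l)_+$. By Cauchy–Schwarz, independence and (9),
$$\int\bar f\bar\pi\,(\mathbb EF^2)^{1/2}dh=\int\bar\pi\,(\mathbb Ef^2)^{1/2}dh\le\sqrt2\,e^{\alpha_l/2}.$$
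Markov's inequality and (10) show that $\{u>1+y\}$ has weight at most $3e^{-\alpha_l/2-y/4}$. The whole piece has weight at most $q_{l-1}$. Integrating the tail proves the claim. ∎

### A.4 Summing the Steps

In **hybrid $c$**, the policy is computed from $(g,G)$. The model is drawn as in (1), but with $c$ extra independent Gaussian columns appended to $G$ and with $u$ uniform on $S^{n-1}$, where $n=K-1+c$. Hybrid $0$ has $\theta\sim\nu$.

Let $\mathsf P_c$ be the law on cells $(f,h)$, $f\in\mathcal F_{l_*}$, with density $\mathbb E[f(\theta,h)\pi(h)]$ in hybrid $c$. It is a probability law by (9). Define $\mathsf P_\infty$ in the same way using $\theta=\rho g+\bar\rho\xi$ with a fresh Gaussian $\xi$. Define $\mathsf P_{\rm ind}$ using a $\theta$ independent of the ensemble.

As $c\to\infty$, the first $K-1$ coordinates of $u$ tend to zero in probability. Since $d$ is finite, the joint law of $(\theta,g,G)$ converges in total variation. Hence $\mathsf P_c\to\mathsf P_\infty$.

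**A product representation.** Make $g$ and a standard Gaussian matrix $M\in\mathbb R^{d\times n}$ public. Independently draw a Haar orthogonal matrix $O=(O_1,O_2)$, with blocks of $K-1$ and $c$ columns, and a uniform $z\in S^{n-1}$. Then
$$G=MO_1,\qquad\theta=\rho g+\bar\rho Mz$$
realizes hybrid $c$, and the policy and model are independent given $(g,M)$. Let $N$ be the span of $O_2$, and let $N'$ be the span of its last $j$ columns. Drawing $z$ uniformly from the unit sphere of $N'^\perp$ instead realizes hybrid $c-j$.

Given $N$, the subspace $N'$ is uniform in $N$ and independent of $O_1$. Passing from $c$ to $c-j$ therefore multiplies the weight of a cell by the factor $Z$ of Section A.2, with $\Gamma=\mathbb E[\pi(h)\mid N,g,M]/\bar\pi$. Both laws have total mass one, so
$$\mathrm{TV}(\mathsf P_c,\mathsf P_{c-j})\le\sum_{f\in\mathcal F_{l_*}}\int_f(1-Z)_+.\tag{11}$$

Let $c_0=\lceil B+\sqrt K\rceil$. We take one step of size $c_0$ from $c_0$ to $0$, and steps of size one for $c>c_0$. For small $\eta$, the hypotheses of Lemma A.3 hold in all these steps whenever $b\le2+B+\sqrt n$. By (10), the other cells have weight at most $e^{-\sqrt n}$. Write
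$$\Omega_c=\sum_{l\le l_*}\omega_l\delta_l,$$
with $\omega_l$ computed in hybrid $c$, and define $\Omega_{\rm ind}$ likewise.

**The first step.** We have $c_0\alpha_l/K\lesssim\delta_l^2+\delta_l\lesssim\delta_l$. So Lemmas A.3 and A.5 give
$$\mathrm{TV}(\mathsf P_{c_0},\mathsf P_0)\lesssim\Omega_{c_0}+e^{-\sqrt K}.\tag{12}$$

**The unit steps.** Fix $c>c_0$ and $i\le l_*$. For almost every value of the two independent inputs, the cells of $\mathcal F_i$ have total probability one, by (9). Therefore
$$\sum_{f\in\mathcal F_i}\int_f\langle\mathbb E_F\mathsf H,\mathbb E_\Gamma\mathsf U\rangle=\mathbb E\langle\mathsf H,\mathsf U\rangle=0.$$
Since $c\ge\alpha_l+B$, Lemma A.5 gives $\kappa\lesssim u$ and $\kappa^2a(a+b)\lesssim K\delta_l^2u^4$ on the pieces $f_l$ and $r_l$. Integrating Lemma A.2 yields
$$\sum_{f\in\mathcal F_i}\int_f\langle m,m'\rangle^2\lesssim\frac Kc\sum_{l\le i}\omega_l\delta_l^2.$$
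Use $|s|\le y+s^2/y$ with $y=\delta_i\sqrt{K/c}$. For $f\in\{f_i,r_i\}$, this gives
$$\int_f|\langle m,m'\rangle|\lesssim\sqrt{\frac Kc}\Big(\omega_i\delta_i+\delta_i^{-1}\sum_{l\le i}\omega_l\delta_l^2\Big).$$
The $\delta_i$ grow geometrically, so the sum over $i\le l_*$ is $O(\sqrt{K/c}\,\Omega_c)$. Also $\alpha_l^2\le K\delta_l$. By (11) and Lemmas A.3 and A.5,
$$\mathrm{TV}(\mathsf P_c,\mathsf P_{c-1})\lesssim\Big(\frac1n\sqrt{\frac Kc}+\frac K{n^2}\Big)\Omega_c+e^{-\sqrt n}.\tag{13}$$
The coefficients in parentheses have a universally bounded sum over $c$. The terms $e^{-\sqrt n}$ total $O(\delta_0)$.

**The last step.** Start from $\mathsf P_{\rm ind}$, with no public variables and $\Gamma=\mathbb E[\pi(h)\mid g]/\bar\pi$. Passing to $\mathsf P_\infty$ multiplies the weight of a cell by the Hermite series $Z=\sum_{k\ge0}\rho^k\langle F_k,\Gamma_k\rangle$. By (2), its $k$th term is at most $(C\rho\sqrt{ab})^k$ in absolute value. Since also $Z\ge0$, we get $(1-Z)_+\lesssim\sqrt{ab/K}$. Lemma A.5 gives
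$$\mathrm{TV}(\mathsf P_{\rm ind},\mathsf P_\infty)\lesssim\Omega_{\rm ind}.\tag{14}$$

**The total.** Let $\mathcal E$ be the sum of the left sides of (12), (13) and (14). It is finite because $\omega_l\le2$, and it bounds the distance from $\mathsf P_0$ to each law in the chain.

Let $\hat q_l$ be the value of $q_l$ in hybrid $0$. In each hybrid, $q_l$ is the probability that the piece lies outside $\{f_0,\dots,f_l\}$, so $q_l\le\hat q_l+\mathcal E$. Consequently,
$$\mathcal E\lesssim\sum_{l\le l_*}\delta_l\big(\hat q_{l-1}+e^{-\alpha_l/2}+\mathcal E\big).$$
Since $\sum_{l\le l_*}\delta_l\le4\eta$, the last term can be absorbed for small $\eta$. Thus
$$\mathrm{TV}(\mathsf P_0,\mathsf P_{\rm ind})\le\mathcal E\lesssim\delta_0+\sum_{l<l_*}\delta_l\hat q_l.\tag{15}$$

### A.5 Measuring Information Inside the Ensemble

The probabilities $\hat q_l$ still involve $\mu$, through the normalization of $L_t$. We now remove this dependence. Work in hybrid $0$, and define
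$$\bar L_t=\int L_t\,d\nu,\qquad\iota_t=\log(L_t/\bar L_t),\qquad\iota^*=\max_{0\le t\le H}\iota_t.$$
Given the ensemble, $\iota_H$ has mean $I_\nu(\pi)$.

**Lemma A.6.** *There is a universal $C_2$ such that, for $x\ge1$ with $x+B\le\eta^2K$,*
$$\Pr\big(\max_t\log L_t>C_2x\big)\le\Pr(\iota^*>x)+Ce^{-x}.$$

*Proof.* Let $T$ be the first $t$ with $\bar L_t>e^{(C_2-1)x}$. If the event on the left occurs and $\iota^*\le x$, then $T\le H$ and $\iota_T\le x$. Given the ensemble, the latter event has probability
$$\sum_t\int\mathbf 1\{T=t\}\,L'_t\,\pi(h)\,dh,\qquad L'_t=\int L_t\mathbf 1\{L_t\le e^x\bar L_t\}\,d\nu.\tag{16}$$
Histories with $L'_t\le e^{-x}\bar L_t$ contribute at most $e^{-x}$. For any other history,
$$e^{-x}\bar L_t<e^{-2x}\bar L_t+e^x\bar L_t\,\nu(L_t>e^{-2x}\bar L_t),$$
and so $\nu(L_t>e^{-2x}\bar L_t)>e^{-3x}$.

Fix a history. For integers $i>(C_2-1)x-1$, put $S_i=\{\theta:L_t>e^{i-2x}\}$ and $s_i=\mu(S_i)$. These sets do not depend on the ensemble. Since $\int L_t\,d\mu=1$,
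$$s_i\le e^{-(C_2-4)x},\qquad\sum_ie^is_i\le2e^{2x}.$$
Split according to $e^i<\bar L_t\le e^{i+1}$. The expectation of the remaining integrand in (16) is then at most
$$\sum_ie^{i+1}\Pr\big(\nu(S_i)>e^{-3x}\big).\tag{17}$$

Take $p\le K$ independent uniform points of $\mathbb S$. Their Gram matrix is $K^{-1}\mathbf 1\mathbf 1^\top$ plus $\bar\rho^2$ times the Gram matrix of uniform points of $S^{K-2}$. By (3) with $r=K$, its largest eigenvalue $\Lambda$ exceeds a universal $\Lambda_0\ge1$ with probability at most $e^{-K}$. Always $\Lambda\le p$. Hence (T3) gives
$$\mathbb E\,\nu(S_i)^p\le\mathbb E\,s_i^{p/\Lambda}\le s_i^{p/\Lambda_0}+s_ie^{-K}.$$
Choose $p=\lceil2\Lambda_0+B/x\rceil$ and $C_2=4+12\Lambda_0$. For small $\eta$ we have $6xp\le K$, so the right side is at most $2s_ie^{-6xp}$. Markov's inequality gives
$$\Pr\big(\nu(S_i)>e^{-3x}\big)\le2s_ie^{-3xp}\le2s_ie^{-3x-B}.$$
Thus (17) is $O(e^{-x-B})$. The histories of all lengths have total mass at most $2e^B$, which completes the proof. ∎

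### A.6 Conclusion of the Proof

The pieces $f_0,\dots,f_{l_*}$ describe exactly the episodes with $T_{l_*}>H$. Since $0\le R\le1$ and $\delta_{l_*}>\eta/2$, inequality (15) gives
$$\mathbb E[J_\nu(\pi)-J_\mu(\pi)]\le\mathcal E+\hat q_{l_*}\lesssim\delta_0+\sum_{l\le l_*}\delta_l\hat q_l.$$
Lemma A.6 gives $\hat q_l\le\Pr(C_2\iota^*>\alpha_l)+Ce^{-\alpha_l/C_2}$; for $\alpha_l<C_2$ this bound is trivial. By the geometric growth of $\delta_l$,
$$\mathbb E[J_\nu(\pi)-J_\mu(\pi)]\lesssim\delta_0+\mathbb E\sum_{l:\ \alpha_l<C_2\iota^*}\delta_l\lesssim\mathbb E\,\psi(\iota^*).$$

Now condition on the ensemble. Given $\theta$, the process $e^{-\iota_t}$ is a nonnegative supermartingale starting at $1$. Once $\iota_t>y+1$, the conditional probability of $\iota_H\le y$ is therefore at most $1/e$. It follows that $\Pr(\iota^*>y+1)\le2\Pr(\iota_H>y)$. Also $\mathbb E(\iota_H)_-\le\mathbb Ee^{-\iota_H}\le1$. Integrating over $y\ge0$ gives
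$$\mathbb E[\iota^*\mid\text{ensemble}]\le3+2I_\nu(\pi).$$
The function $\psi$ is increasing and concave, and $\psi(3+2x)\le4\psi(x)$. Jensen's inequality gives $\mathbb E\psi(\iota^*)\le4\,\mathbb E\psi(I_\nu(\pi))$. This proves Theorem 4.1. ∎

## Appendix B. Proof of Theorem 4.2

For $\lambda\ge2C_0/\sqrt K$ and $x\ge0$,
$$C_0\psi(x)\le\frac{C_0(1+x)}{\sqrt K}+C_0\sqrt{\frac{(1+x)B}{K}}\le\lambda(1+x)+\frac{C_0^2B}{2\lambda K}.$$
Let $(\hat\pi,\hat\lambda)$ be the selected pair. Theorem 4.1 gives, for every fixed admissible $(\pi,\lambda)$,
$$\mathbb EJ_\mu(\hat\pi)\ge\mathbb ES(\hat\pi,\hat\lambda)\ge\mathbb ES(\pi,\lambda)-\varepsilon_{\rm plan}.$$

Fix $\pi$ with $I=I_\mu(\pi)<\infty$. A draw from $\nu$ has marginal law $\mu$, so $\mathbb EJ_\nu(\pi)=J_\mu(\pi)$. The history is independent of the ensemble given $\theta$, so
$$\mathbb EI_\nu(\pi)=I(\theta;h_H\mid\text{ensemble})\le I.$$
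The suboptimality is therefore at most $\lambda(1+I)+C_0^2B/(2\lambda K)+\varepsilon_{\rm plan}$. Take $\lambda=2C_0\psi(I)/(1+I)$, which is admissible. The first term is then $2C_0\psi(I)$, and the second is at most $C_0\psi(I)/4$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

**The environment.** Let $k=\lfloor(I/\log2-1)/2\rfloor\ge1$ and $M=A^{H-2}$. The parameter is $\theta=(\zeta,x,y_1,\dots,y_M)$, with $\zeta\in\mathbb R$ and $x,y_j\in\mathbb R^k$. Put $\sigma=\operatorname{sign}\zeta$.

The first step reveals $s=\operatorname{sign}x$, taken coordinatewise. The next $H-2$ actions spell an index $j$, and the last of them reveals $\sigma\operatorname{sign}y_j$. The final action guesses $\sigma$ and earns $1$ if correct. The state is the history. The observations contain $2k+1$ bits, so every policy gains at most $I$ nats.

For $k\times k$ matrices $V=(V_1,\dots,V_M)$, let $\mu_V$ be the Gaussian law with $y_j=V_jx+\xi_j$, where $\zeta$, $x$ and the $\xi_j$ are independent standard Gaussians. We average over $V$ with independent $\mathcal N(0,\tau^2)$ entries. Put $D=\sqrt{k(k+\log M)}$.

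**A policy that knows $V$.** Choose $j$ to maximize $|V_js|$, and put $u=V_js$. Guess the sign of the inner product of $u$ with the last observed vector. The value is $\frac12+\frac12\mathbb E\phi(V_jx+\xi_j)$, where $\phi(y)=\operatorname{sign}\langle u,\operatorname{sign}y\rangle$.

Since $\phi$ is odd and bounded by $1$, differentiating the Gaussian density twice gives
$$\mathbb E\phi(z+\xi)\ge\langle z,\mathbb E[\xi\phi(\xi)]\rangle-|z|^2.$$
Moreover, $\mathbb E[V_jx\mid V,s]=\sqrt{2/\pi}\,u$. The linear term therefore has conditional mean $\frac2\pi\mathbb E|\langle u,\operatorname{sign}\xi\rangle|\gtrsim|u|$, by Khintchine's inequality. Standard bounds on Gaussian maxima give $\mathbb E|u|\gtrsim\tau D$ and $\mathbb E\max_j|V_jx|^2\lesssim\tau^2D^2$. Hence, for a universal $c'>0$,
$$\mathbb E\sup_\pi J_{\mu_V}(\pi)\ge\tfrac12+c'\tau D-C\tau^2D^2.$$

**Any algorithm.** Give the agent $x$ and $\sigma y_j$ in place of their signs, which can only help. Let $\hat V$ be the conditional mean of $V$ given the ensemble. Given the ensemble and $x$, the vector $y_j$ is Gaussian with mean $\hat V_jx$ and covariance at least $\mathrm{Id}$. The laws of $y_j$ and $-y_j$ are thus within $|\hat V_jx|$ in total variation. So the value is at most $\frac12+\frac12\mathbb E\max_j|\hat V_jx|$.

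Let $X\in\mathbb R^{K\times k}$ contain the members' $x$-coordinates. Given $X$, the rows of the $\hat V_j$ are independent centered Gaussians with covariance
$$\tau^2\mathrm{Id}-(\tau^{-2}\mathrm{Id}+X^\top X)^{-1}\preceq\tau^4X^\top X.$$
Therefore
$$\mathbb E\max_j|\hat V_jx|\lesssim\tau^2\sqrt{k+\log M}\;\mathbb E|Xx|\le\tau^2D\sqrt K.$$

The average suboptimality is at least $\tau D(c'-C\tau D-C\tau\sqrt K)$. Take $\tau$ to be a small universal multiple of $\min\{1/D,1/\sqrt K\}$. Since $k\gtrsim I$ and $\log M\ge B/3$, the result is at least a constant times $\min\{1,\psi(I)\}$. Some $V$ attains at least this average. ∎

### C.2 Proof of Proposition 5.2

Let $\theta\sim\mathcal N(0,\mathrm{Id}_k)$ and $\sigma=\operatorname{sign}\theta$. The first step reveals a copy $o$ of $\sigma$ with each coordinate flipped independently with probability $1/4$. It also reveals an independent uniform index $i$ and an independent uniform $U\in[-1,1]$. At the second step, one action pays $(1+\sigma_i)/2$ and the other pays $(1+U)/2$. The episode depends on $\theta$ only through $\sigma$, so it carries at most $k\log2$ nats.

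Suppose a policy takes the first of these actions exactly when $U<v_i$, where $v\in[-1,1]^k$ depends on $o$ and the ensemble. Integrating over $U$ and $i$ gives its value:
$$\frac58+\frac1{4k}\,\mathbb E\Big[\langle\sigma,v\rangle-\tfrac12|v|^2\Big].$$
The choice $v=o/2$ achieves $5/8+1/32$.

The optimal policy for the reweighted ensemble has this form, with $v$ in the convex hull of the members' sign vectors. Those $K$ vectors are independent of $\sigma$, so $\mathbb E\langle\sigma,v\rangle\le\sqrt{2k\log K}$. This gives the stated bound.

At the final step, the penalty of Chen et al. (2024) is a multiple of the unweighted standard deviation of the members' rewards. It changes $v_i$ to $\max\{-1,v_i-p_i\}$, where $p_i\ge0$ depends only on the ensemble and $i$. This map is 1-Lipschitz in $v_i$. The contraction principle for Rademacher averages therefore gives the same bound on $\mathbb E\langle\sigma,v\rangle$. ∎
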